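# A Short Proof of the Square-Root Bound for Exception-Tolerant Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Abduction asks for a plausible explanation of a given condition. When explanations are learned from examples, even the best one may have exceptions. Suppose that among the $k$-DNFs on $n$ attributes that hold with probability at least $\mu$, the smallest rate of exceptions is $\varepsilon^*>0$. Zhang, Mathew, and Juba's main theorem says that, from sufficiently many examples $m$ and in time polynomial in $m$ and $n^k$, one can with high probability find a $k$-DNF that holds with probability at least $(1-\gamma)\mu$ and has exception rate $O(\sqrt{n^k\log\mu m})\,\varepsilon^*$. Here $\gamma\in(0,1/3]$ is a tolerance.

We give a short proof using a simpler algorithm. One explicit formula assigns weights to the terms so that the weight of every $k$-DNF approximates the *square* of its number of exceptions. Ordinary greedy covering then suffices. The proof needs no more examples than the original, and it improves the ratio to $O(\sqrt{n^k\log(1/\gamma)})$. An appendix obtains the original ratio from repeated calls to the original algorithm, and shows that the single call in the original proof is not enough.

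## Introduction

A driver whose car will not start may guess that the battery is flat or the tank is empty. This is a good explanation because it is reasonably often true, and when it is true the car rarely starts. Juba (2016) made these two requirements into a learning task, with $k$-DNF formulas as the explanations. His algorithm finds an explanation whose error is within a factor $O(n^k)$ of the best. Zhang, Mathew, and Juba (2017, Theorem 5), henceforth ZMJ, reduced this factor to $O(\sqrt{n^k\log\mu m})$, where $\mu$ is the target plausibility and $m$ is the prescribed sample size. That is the theorem we prove here.

ZMJ treat each of the $d=O(n^k)$ terms as a set of examples and color the exceptions red. This gives a partial version of Red-Blue Set Cover (Carr et al. 2000). The difficulty is that the cost of a cover is not additive, since sets may share red elements. Following Peleg (2007), they guess a bound on the number of red elements, discard the sets that exceed it, and set aside the red elements whose degree passes a tuned threshold. They then analyze greedy covering for a ratio objective, using four further lemmas that extend work of Slavík (1997).

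Our proof needs none of these steps. We write down additive weights $w$ such that the number $r(\mathcal F)$ of red elements in any family $\mathcal F$ of sets satisfies
$$w(\mathcal F)\le r(\mathcal F)^2\le d\,w(\mathcal F).$$
Each inequality takes one line. Greedy covering loses a logarithmic factor in $w$, and taking square roots gives the bound. The only outside result we use, beyond Cauchy–Schwarz, is Bernstein's inequality.

Approximating a cost by the square root of an additive function is an idea of Goemans et al. (2009). The existence of such weights follows from John's ellipsoid theorem (see Balcan et al. 2012), and Iyer and Bilmes (2013) combined them with greedy covering. However, the geometric algorithm of Goemans et al., which handles all monotone submodular costs, loses an extra factor of $\log d$, and this is too much for the ZMJ bound. Cohavi and Dobzinski (2014) gave approximations that avoid geometry, also with logarithmic losses. Our contribution is a closed formula for the weights of a coverage cost, with no such loss. We have not found this formula in earlier work. The greedy analysis is classical (Wolsey 1982), and the reduction from abduction is that of ZMJ.

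Later work on this task takes other routes. Hainline et al. (2019) extend the ZMJ bound to weighted examples by adapting the same algorithm. Juba, Li, and Miller (2018) give a simple covering argument, but their ratio is linear in the number of terms of the best explanation, which may be of order $d$. Chlamtáč, Makarychev, and Vakilian (2023) obtain the better ratio $\tilde O(d^{1/3})$ for minimizing the number of red elements in a partial cover, by a more involved degree decomposition and linear-program rounding. We aim at a short proof and do not improve their exponent.

## The Partial Red-Blue Set Cover Problem

We first solve the covering problem, and apply the solution to abduction in the next section.

### Statement of the problem

An instance is a collection $\mathcal S$ of $d$ subsets of $R\cup B$, where the red elements $R$ and the blue elements $B$ form disjoint finite sets. Let $\beta=|B|\ge1$. For $\mathcal F\subseteq\mathcal S$, let $R(\mathcal F)$ and $B(\mathcal F)$ be the red and blue elements that $\mathcal F$ covers, and let $r(\mathcal F)$ and $b(\mathcal F)$ be their numbers. We use the same notation for single sets. Given $\mu\in(0,1]$, we wish to minimize $r(\mathcal F)/b(\mathcal F)$ subject to $b(\mathcal F)\ge\mu\beta$.

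### An algorithm with explicit weights

Let each set that has red elements spread one unit of load evenly over them. A red element costs the reciprocal of its total load, and a set weighs the total cost of its red elements. That is, for $u\in R(\mathcal S)$,
$$\ell(u)=\sum_{S\ni u}\frac1{r(S)},\qquad w(S)=\sum_{u\in R(S)}\frac1{\ell(u)},\qquad w(\mathcal F)=\sum_{S\in\mathcal F}w(S).\tag{1}$$

**Lemma 1** *Every $\mathcal F\subseteq\mathcal S$ satisfies $w(\mathcal F)\le r(\mathcal F)^2\le d\,w(\mathcal F)$.*

**Proof:** Suppose that $u\in R(\mathcal F)$ lies in $a_u\ge1$ sets of $\mathcal F$. Each of them has at most $r(\mathcal F)$ red elements, so $\ell(u)\ge a_u/r(\mathcal F)$. Hence
$$w(\mathcal F)=\sum_{u\in R(\mathcal F)}\frac{a_u}{\ell(u)}\le r(\mathcal F)^2 .$$
The total load is at most $d$, so Cauchy–Schwarz gives
$$r(\mathcal F)^2\le\Big(\sum_{u\in R(\mathcal F)}\ell(u)\Big)\Big(\sum_{u\in R(\mathcal F)}\frac1{\ell(u)}\Big)\le d\,w(\mathcal F).\qquad\blacksquare$$

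We run the usual greedy rule with these weights, once for each number $t$ of blue elements that the optimum might cover.

> **Algorithm 1** Weighted Greedy
>
> **Input:** $\mathcal S$, a fraction $\mu\in(0,1]$, and a slack $\eta\in(0,1)$
>
> **Output:** a partial cover
>
> **Procedure:**
> 1. Compute the weights (1).
> 2. For each integer $t$ with $\mu\beta\le t\le b(\mathcal S)$, start from $\mathcal F_t=\emptyset$. While the gap $g=t-b(\mathcal F_t)$ is at least $\eta t$, add a set $S$ of positive gain that minimizes $w(S)/\mathrm{gain}(S)$, where $\mathrm{gain}(S)=\min\{g,\ |B(S)\setminus B(\mathcal F_t)|\}$.
> 3. Return the $\mathcal F_t$ with the smallest ratio $r(\mathcal F_t)/b(\mathcal F_t)$.

Since $t\le b(\mathcal S)$, a set of positive gain always exists. Each run therefore ends within $d$ steps, with $b(\mathcal F_t)>(1-\eta)t$. The weights are rationals of polynomial bit length, so the algorithm takes polynomial time.

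**Lemma 2** *If $\mathcal F^*\subseteq\mathcal S$ has $b(\mathcal F^*)\ge t$, then $w(\mathcal F_t)\le\ln(e/\eta)\,w(\mathcal F^*)$.*

**Proof:** When the gap is $g$, the sets of $\mathcal F^*$ together contain at least $g$ uncovered blue elements, so their gains sum to at least $g$. By averaging, the chosen set $S$ satisfies
$$w(S)\le w(\mathcal F^*)\,\frac{\mathrm{gain}(S)}{g}.$$
In particular, the last step costs at most $w(\mathcal F^*)$. Every earlier step lowers the gap to $g'=g-\mathrm{gain}(S)\ge\eta t$ and costs at most
$$w(\mathcal F^*)(1-g'/g)\le w(\mathcal F^*)\ln(g/g').$$
The gap starts at $t$, so these logarithms sum to at most $\ln(1/\eta)$. $\blacksquare$

**Theorem 3** *If $\mathcal F^*\subseteq\mathcal S$ has $b(\mathcal F^*)\ge\mu\beta$, then Algorithm 1 returns a family $\mathcal F$ with*
$$b(\mathcal F)>(1-\eta)\mu\beta\qquad\text{and}\qquad\frac{r(\mathcal F)}{b(\mathcal F)}\le\frac{\sqrt{d\ln(e/\eta)}}{1-\eta}\cdot\frac{r(\mathcal F^*)}{b(\mathcal F^*)}.$$

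**Proof:** Every run meets the coverage bound. The run with $t=b(\mathcal F^*)$ has $b(\mathcal F_t)>(1-\eta)b(\mathcal F^*)$, and Lemmas 1 and 2 give
$$r(\mathcal F_t)^2\le d\,w(\mathcal F_t)\le d\ln(e/\eta)\,w(\mathcal F^*)\le d\ln(e/\eta)\,r(\mathcal F^*)^2 .$$
So this run meets the ratio bound, and the returned family is no worse. $\blacksquare$

## Using the Covering Algorithm for Exception-Tolerant Abduction

It remains to pass from a sample to the distribution that produced it.

### Learning exception-tolerant $k$-DNF explanations

We are given a condition $c$ on $\{0,1\}^n$, a set $A$ of permitted attributes, and $m$ independent examples from an unknown distribution $D$. The parameters are $\mu,\delta\in(0,1)$ and $\gamma\in(0,1/3]$. A term is a conjunction of at most $k$ literals on distinct attributes of $A$, and a $k$-DNF is a disjunction of terms. The number of terms is
$$d\le\sum_{j\le k}\frac{(2n)^j}{j!}\le e^2n^k.$$
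Nothing below changes if terms must have exactly $k$ literals.

For a $k$-DNF $h$, write
$$p(h)=\Pr[h=1],\qquad f(h)=\Pr[h=1\wedge c=0],\qquad\mathrm{err}(h)=f(h)/p(h).$$
Hats denote the same quantities measured on the sample. Let $\varepsilon^*$ be the least value of $\mathrm{err}(h)$ subject to $p(h)\ge\mu$. An algorithm solves the abduction task with ratio $\alpha$ if, with probability at least $1-\delta$, it returns a $k$-DNF $h$ satisfying:

1. **Plausibility.** $p(h)\ge(1-\gamma)\mu$.
2. **Entailment.** $\mathrm{err}(h)\le\alpha\varepsilon^*$.

The sample defines a covering instance. Every example contributes a blue element, and every example with $c=0$ also contributes a red one. Each term becomes the set of elements whose examples satisfy it. A $k$-DNF $h$ is then a family of sets, with $b(h)=m\hat p(h)$ and $r(h)/b(h)=\widehat{\mathrm{err}}(h)$.

### Analysis of the algorithm for learning abduction

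From now on $\eta=\gamma/3$, so $\eta\le1/9$. The main theorem is as follows.

**Theorem 4** *Let $\varepsilon>0$, and suppose that some $k$-DNF $h^*$ has $p(h^*)\ge\mu$ and $\mathrm{err}(h^*)\le\varepsilon$. Suppose also that*
$$m\ge\frac1\mu\max\Big\{\frac{27}{\gamma^2},\frac{12}{\varepsilon}\Big\}\ln\frac{2^{d+2}}\delta.\tag{2}$$
*Run Algorithm 1 on the sample's covering instance with fraction $(1-\eta)\mu$ and slack $\eta$. It takes time polynomial in $m$ and $n^k$, and with probability at least $1-\delta$ it returns a $k$-DNF $h$ with*
$$p(h)\ge(1-\gamma)\mu\qquad\text{and}\qquad\mathrm{err}(h)\le7\sqrt{d\ln(9/\gamma)}\;\varepsilon .$$

To recover the ZMJ guarantee, take $\varepsilon=\varepsilon^*$, which must be positive for their sample size to be finite. That sample size,
$$m=\Theta\Big(\frac{n^k+\log(1/\delta)}{\gamma^2\mu\varepsilon^*}\Big),$$
satisfies (2) when the absolute constant is large enough. Moreover, (2) gives $\mu m\ge9/\gamma$. Our ratio is therefore $O(\sqrt{n^k\log\mu m})$, as required.

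We need one sampling lemma. It says that good formulas look good on the sample, and conversely.

**Lemma 5** *Under (2), with probability at least $1-\delta$, every $k$-DNF $h$ satisfies both of the following.*

*(a) If $p(h)\ge\mu$ and $\mathrm{err}(h)\le\varepsilon$, then $\hat p(h)\ge(1-\eta)\mu$ and $\widehat{\mathrm{err}}(h)\le2\varepsilon$.*

*(b) If $\hat p(h)\ge(1-2\eta)\mu$, then $p(h)\ge(1-\gamma)\mu$ and $\mathrm{err}(h)\le3\max\{\varepsilon,\widehat{\mathrm{err}}(h)\}$.*

The lemma follows from a standard tail bound (see Boucheron, Lugosi, and Massart 2013, Chapter 2).

**Theorem 6 (Bernstein's inequality)** *If an event of probability $q$ has frequency $\hat q$ in $m$ independent trials, then for every $s>0$,*
$$\Pr\big[|\hat q-q|>s\big]\le2\exp\Big(-\frac{ms^2}{2q+2s/3}\Big).$$

**Proof of Lemma 5:** For $s=\theta\max\{q,\tau\}$ with $0<\theta\le1$ and $\tau>0$, this bound is at most $2e^{-m\theta^2\tau/3}$. There are at most $2^d$ formulas, and we consider two events for each. By (2) and a union bound, with probability at least $1-\delta$ every $h$ satisfies
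$$|\hat p-p|\le\eta\max\{p,\mu\}\qquad\text{and}\qquad|\hat f-f|\le\tfrac12\max\{f,\mu\varepsilon\}.$$

For (a), these inequalities give $\hat p\ge(1-\eta)p\ge\frac89p$ and $\hat f\le\frac32\varepsilon p$. Both claims follow.

For (b), either $p\ge\mu$ or $p\ge\hat p-\eta\mu\ge(1-\gamma)\mu$. In both cases $\mu\le\frac32p$, and so $\hat p\le\frac76p$. Likewise, either $f\le\mu\varepsilon\le\frac32\varepsilon p$, or $f\le2\hat f\le\frac73\,\widehat{\mathrm{err}}(h)\,p$. $\blacksquare$

**Proof of Theorem 4:** The instance has $d$ sets and at most $2m$ elements, which gives the running time. Assume the event of Lemma 5. By (a), $h^*$ covers at least $(1-\eta)\mu m$ blue elements and has ratio at most $2\varepsilon$. By Theorem 3, the output $h$ has
$$\hat p(h)\ge(1-\eta)^2\mu\ge(1-2\eta)\mu\qquad\text{and}\qquad\widehat{\mathrm{err}}(h)\le\tfrac94\sqrt{d\ln(3e/\gamma)}\;\varepsilon .$$
Now apply (b), using $27/4<7$ and $3e<9$. $\blacksquare$

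### A toy example

Consider two groups of $s>8$ terms, in which every term covers one positive example of its own. The terms of the first group also cover two exceptions, the same two for all of them. Each term of the second group covers one exception of its own.

Individually, the terms of the second group look better, with error $1/2$ against $2/3$. Yet the whole first group has error $2/(s+2)$, while the whole second group still has error $1/2$. The weights detect this. Each shared exception has load $s/2$, so a term of the first group weighs $4/s$. A term of the second group weighs $1$ and gains at most $2$. The greedy rule therefore prefers the first group.

## Conclusions and Open Problems

The square root in the abduction bound comes from one fact: the squared number of exceptions is additive up to a factor $d$. No additive weights improve that factor in general. For $d$ sets with one private red element each, $w\le r^2$ forces $w(\mathcal S)\le d$, whereas $r(\mathcal S)^2=d^2$. It would be interesting to find a comparably short argument for the exponent $1/3$ of Chlamtáč, Makarychev, and Vakilian (2023).

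## Appendix: Analysis of the Original Algorithm

The proof above is complete without this appendix. However, ZMJ phrase their theorem as saying that a particular procedure, their Algorithm 4, can be used for the task. We verify that form of the statement too.

Let $H(j)=\sum_{i\le j}1/i$. Given $d'$ sets and a target of $Q$ blue elements, their procedure does the following for each $X=1,\dots,|R|$. (We include $X=1$ when $R$ is empty.)

1. It discards the sets with more than $X$ red elements, and skips this $X$ if the target becomes unreachable.
2. It calls a red element *heavy* if more than $Y=\sqrt{d'/H(Q)}$ remaining sets contain it. It weights each set by its number of non-heavy red elements.
3. It adds sets of least weight per newly covered blue element until the target is met.

It then returns the cover with the best ratio.

**One call is not enough.** The original proof makes a single call, with target $(1-\gamma/2)\mu m$. This can stop too early. Fix $\gamma$ and $\delta$, take $k=1$ and $\mu=1/(4n)$, and permit all attributes. Let $c$ hold exactly on the unit vectors. Give probability $1/2$ to the all-zeros vector and $1/n^2$ to the all-ones vector, and divide the rest equally among the unit vectors.

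Every nonempty 1-DNF covers one of the two exceptions, and $x_1\vee\dots\vee x_n$ has error $2/n^2$. Hence $1/n^2\le\varepsilon^*\le2/n^2$. Each single term has probability at least $2\mu$ and error at least $1/n$. With high probability, then, the call returns a single term. Its ratio is at least $n/2$, although $\sqrt{n\log\mu m}=O(\sqrt{n\log n})$ at the prescribed sample size. Trying all larger targets repairs this.

**Theorem 7** *Under the hypotheses of Theorem 4, at most $m$ calls to Algorithm 4 of ZMJ yield, in polynomial time and with probability at least $1-\delta$, a $k$-DNF $h$ with $p(h)\ge(1-\gamma)\mu$ and $\mathrm{err}(h)\le27\sqrt{d\,H(\lceil\mu m\rceil)}\;\varepsilon$.*

**Proof:** Put $Q_0=\lceil(1-2\eta)\mu m\rceil$ and $H_0=H(Q_0)$. By (2), $Q_0\ge1/\eta$, so $H_0\ge\ln(1/\eta)$. Make one call for each target $Q=Q_0,\dots,b(\mathcal S)$, and keep the cover with the best ratio. Before each call, pad the instance with empty sets to $d'=\lceil dH(Q)/H_0\rceil$ sets. This ensures that $d/H_0\le Y^2\le2d/H_0$.

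Assume the event of Lemma 5, and let $t=b(h^*)$. By (a) and (2), $t\ge(1-\eta)\mu m\ge1/\varepsilon$. Consider the run with
$$Q=\lceil(1-\eta)t\rceil\in[Q_0,t]\qquad\text{and}\qquad X=\max\{1,r(h^*)\}\le2\varepsilon t.$$
All sets of $h^*$ survive, and their total weight is at most $YX$. Using Peleg's heavy/non-heavy split, we count the red elements covered by this run in three groups.

- At most $dX/Y$ red elements are heavy, since the surviving sets have at most $dX$ red incidences.
- Before each step, the gap $g=t-b(\mathcal F)$ of the current family $\mathcal F$ exceeds $\eta t$. By averaging over $h^*$, a non-final step from $g$ to $g'$ adds weight at most $YX(g-g')/g\le YX\ln(g/g')$. These steps thus cover at most $YX\ln(1/\eta)\le YXH_0$ non-heavy red elements.
- The final set has at most $X$ red elements.

The total is at most $X(d/Y+YH_0+1)\le4X\sqrt{dH_0}$. Dividing by $Q\ge8t/9$ bounds the ratio of this run by $9\sqrt{dH_0}\,\varepsilon$. The cover we keep is no worse and has at least $Q_0$ blue elements, so Lemma 5(b) finishes the proof. $\blacksquare$
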